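# Cosparse Recovery for Every Filter Bank, Without a Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for the cosparse analysis model deteriorate polynomially with the condition number of the analysis operator. Many operators of interest are banks of short filters with a common blind frequency, and their condition number grows polynomially with the signal dimension $d$.

We show that shift invariance removes this dependence. For every bank of filters of bounded size, acting on zero-padded signals on a grid of any fixed dimension, a polynomial-time greedy algorithm recovers all signals with $k$ non-zero analysis coefficients from $(k\log d)^{O(1)}$ Gaussian measurements. The bound does not depend on the filter coefficients. The recovery is stable under adversarial noise and has a denoising effect under Gaussian noise. For products of elliptic filters, and for every two-dimensional bank with two coprime filters, $k(\log d)^{O(1)}$ measurements suffice, which is optimal up to logarithms.

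## 1. Introduction

In the cosparse analysis model [2], a signal $x\in\mathbb R^d$ is described by an operator $\Omega$ for which $\Omega x$ has at most $k$ non-zero entries. The task is to recover $x$ from
$$y=Mx+e,$$
where $M\in\mathbb R^{m\times d}$, $m\le d$, and $e$ is noise. For Gaussian $M$, exhaustive search succeeds with a number of measurements that is nearly linear in $k$.

The guarantees for efficient methods are weaker. Suppose that $A\|x\|_2\le\|\Omega x\|_2\le B\|x\|_2$. Those for analysis $\ell_1$-minimization [3, 4] lose a factor $(B/A)^2$. The greedy-like methods of [5] assume a near-optimal projection onto the model, which is known for few operators. Giryes [1] avoided this projection with transform domain iterative hard thresholding (TDIHT), which needs a restricted isometry constant below $A/(2B)$. That paper closes by asking for an efficient algorithm for operators, such as finite differences, that have no usable inverse. We study the whole class to which this example belongs.

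**Definition 1.1 (Filter bank).** Let $V=\{0,\dots,N-1\}^\nu$ with $N\ge2$, and let $d=N^\nu$. Signals on $V$ are extended by zero to $\mathbb Z^\nu$. A filter bank of radius $q$ is an operator $\Omega x=(h_j*x)_j$, where the finitely many real filters $h_j$ are supported in $[-q,q]^\nu$. We normalize $\max_j\|h_j\|_1=1$.

The class contains differences of all orders, undecimated wavelets and learned convolutional operators. It also contains the constant-coefficient difference schemes used in source localization [12]. If the filters have a common zero frequency, then $B/A$ is at least of order $N$.

First-order differences are well understood. Total variation minimization is analyzed in [6, 7], and Xu and Fan [8] attain $O(k\log(d/k))$ measurements on grids by graph cuts.

For invertible $\Omega$, the problem is sparse regression with a correlated Gaussian design. Kelner, Koehler, Meka and Rohatgi [9] solve it with a number of samples proportional, up to logarithms, to $k$ times the treewidth of the dependency graph. This covers $\nu=1$, but the treewidth of a grid is of order $N^{\nu-1}$. They also give operators on grids, without shift invariance, for which every preconditioned Lasso needs $d^{\Omega(1)}$ samples. For general operators, even $f(k)d^{1-c}$ measurements in polynomial time is listed as open in [10]. The algorithm of [11] tolerates poor conditioning but assumes a random support.

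### 1.1. Our Contribution

Throughout, $M$ has independent $N(0,1/m)$ entries, and $[\cdot]_k$ keeps the $k$ largest entries of a vector. Running time counts operations on real numbers. Probabilities are over $M$ and one initial random choice of the decoder.

**Theorem 1.2 (Every filter bank).** There are constants $a=a(\nu)$ and $C=C(\nu,q)$ such that the following holds for every filter bank of radius $q$ and every $k\ge1$. If
$$m\ge m_0=C(k\log d)^{a},$$
then with probability at least $1-e^{-m/C}$ the iterates of Algorithm 1 satisfy, for all $x$, $e$ and $t\ge1$,
$$\|x-\hat x^t\|_2\le 2^{-t}\|x\|_2+C\|e\|_2+d^{C}\,\|\Omega x-[\Omega x]_k\|_2. \tag{1}$$
Each iteration takes at most $d^C$ operations. On the same event, if $\|\Omega x\|_0\le k$ and $e$ is independent white Gaussian noise of variance $\sigma^2$, then
$$\mathbb E\|x-\hat x^t\|_2^2\le C\big(4^{-t}\|x\|_2^2+m_0\sigma^2\big). \tag{2}$$

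For most operators used in imaging, the dependence on $k$ can be made linear.

**Definition 1.3 (Elliptic filter).** A real, finitely supported filter $g$ on $\mathbb Z^{\nu'}$ is elliptic if its Fourier transform has finitely many zeros and satisfies $|\hat g(\xi)|\asymp|\xi-\zeta|^{r}$ near each zero $\zeta$, for an integer $r=r(\zeta)$. We use the same name for the image of $g$ under an injective linear map $\mathbb Z^{\nu'}\to\mathbb Z^\nu$.

**Theorem 1.4 (Nearly linear number of measurements).** Suppose that some combination $\sum_j f_j*h_j$, with finitely supported $f_j$, is a convolution of $n$ elliptic filters. Then (1) holds with probability at least $1-e^{-m/C}$ as soon as
$$m\ge Ck(\log d)^{n+2\nu+1}.$$
Here $C$ depends only on the filters, and each iteration solves one convex program of polynomial size.

**Remark 1.5.** The discrete Laplacian is elliptic, and so is every non-zero one-dimensional filter. Theorem 1.4 therefore covers pure, mixed and directional differences of all orders, powers of the Laplacian, and separable wavelet banks. For $\nu=2$ it covers every bank with two coprime filters, since eliminating one variable gives a one-dimensional filter. Filters that vanish on curved sets, such as the Helmholtz filter, need Theorem 1.2.

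The proof of Theorem 1.2 has two ingredients. The first is a partition of the frequencies into few simple cells, on each of which the $k$ sources form nearly orthogonal clusters. The second is a pursuit whose dictionary is recomputed from the current estimate. This lets it exploit the partition without finding it.

Several tools are borrowed. The outer iteration is modeled on [1], and the inner one on matching pursuit [13]. Replacing a cluster of exponentials by a polynomial follows [14]. Our partition lemma draws on complex cells [15], on decompositions into cells of bounded description [16], and on the Jacobian property of valued fields [17]; we prove the version needed here. Theorem 1.4 combines multiscale compression of elliptic inverses [18] with the square-root Lasso [19].

### 1.2. Organization

Section 2 collects notation and preliminary lemmas. Section 3 describes the algorithm. Section 4 proves the guarantees and discusses their limits, and Section 5 concludes. The two geometric lemmas are proved in the appendices.

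## 2. Notations and Preliminaries

One filter suffices. For Theorem 1.2, let $h$ be a filter of the bank with $\|h\|_1=1$, and put $n=1$ and $g_1=h$. For Theorem 1.4, let $h=g_1*\dots*g_n$ be the given product, rescaled so that $\|g_i\|_1=1$. Passing to $h$ multiplies $k$ and the last term of (1) by at most a constant. From now on $\Omega x=h*x$.

- $\|\cdot\|$ is the Euclidean or spectral norm. Constants $C,c>0$, and the word "bounded", refer to quantities that depend only on $\nu$ and $q$, or on the filters in Theorem 1.4. We fix $\varepsilon=10^{-4}$.
- $P\supset V$ is a cube of side $N+O(1)$ that supports every $h*x$, and $p=|P|\le Cd$.
- $J=\lceil C_1\log p\rceil$ for a sufficiently large constant $C_1$, and $L=2^J$. We view $P$ as a subset of $\mathbb Z_L^\nu$. Cyclic convolution with $h$ is denoted by $H$, so $\|H\|\le1$.
- The decoder extends $M$ to $\mathbb Z_L^\nu$ by drawing the missing Gaussian columns. This does not change $Mx$.
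- $\hat u(\xi)=\sum_a u_ae^{-ia\cdot\xi}$, where $\xi\in[-\pi/2,3\pi/2)^\nu$. The frequency grid consists of the $L^\nu$ such points in $(2\pi/L)\mathbb Z^\nu$. The projection $\Pi_E$ keeps the grid frequencies that lie in $E$.
- A set has *complexity* at most $\beta$ if it is a Boolean combination of at most $\beta$ polynomial inequalities of degree at most $\beta$. The complexity of a function is that of its graph. For sets of frequencies we use the coordinates $\cos\xi_i,\sin\xi_i$.

We use four standard facts about such sets; see [20].

**(S1)** First-order definitions of bounded length preserve bounded complexity (Tarski–Seidenberg).

**(S2)** A function $f$ of bounded complexity on Euclidean space satisfies $R(\tau,f(\tau))=0$ for a non-zero square-free polynomial $R$ of bounded degree. It is continuous off the zeros of a non-zero polynomial of bounded degree.

**(S3)** Sets of bounded complexity have polynomially many traces on a finite point set, and these can be listed in polynomial time. Indeed, the sign patterns of one polynomial are the faces of a hyperplane arrangement in its coefficient space.

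**(S4)** If $E$ has bounded complexity and $F$ is smooth, the grid average of $1_EF$ differs from its continuous average by at most $C(\|F\|_\infty+\|\nabla F\|_\infty)/L$. To see this, replace one coordinate at a time; each axis-parallel circle meets $E$ in boundedly many arcs.

Let $G$ be the cyclic convolution with multiplier
$$\hat G=\prod_{i=1}^n\frac{\overline{\hat g_i}}{|\hat g_i|^2+\theta^2},$$
and define $D=G+(I-GH)\Omega^\dagger$ on $\mathbb R^P$. Since $\Omega$ is injective, $D\Omega x=x$.

**Lemma 2.1.** If $\theta=p^{-C_0}$ with $C_0$ large, and $C_1$ is large in terms of $C_0$, then $\|G\|,\|D\|\le p^C$, and for all $u\in\mathbb R^P$,
$$\|u-HGu\|\le\varepsilon\|u\|,\qquad \|Gu\|\ge\tfrac12\|u\|,\qquad\|(D-G)u\|\le\varepsilon p^{-1/2}\|u\|.$$

*Proof.* The multiplier of $I-HG$ lies in $[0,1]$, and it is at most $n\theta$ outside $\bigcup_i\{|\hat g_i|^2\le\theta\}$. This union has measure at most $C\theta^c$ by the Remez inequality [21], applied after the substitution $\tau_i=\tan(\xi_i/2)$ on each half-period. Since $|\hat u|^2\le p\|u\|^2$, (S4) gives
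$$\|(I-HG)u\|^2\le Cp(\theta^c+1/L)\|u\|^2. \tag{3}$$
First use (3) with a value $\theta_0=p^{-C}$ that makes the factor at most $1/4$. Then $\|x\|\le2\theta_0^{-n}\|\Omega x\|$, so $\|\Omega^\dagger\|\le p^C$. This bound does not involve $\theta$. Taking $\theta$ smaller in (3) now gives the first and third claims. The second follows from the first because $\|H\|\le1$. $\square$

**Definition 2.2 (Charts and phases).** A *chart* is a holomorphic map $\psi$ on the polydisc $\{s\in\mathbb C^\nu:|s_i|<4\}$, real at real points, of the form
$$\psi_i(s)=\alpha_i(s_1,\dots,s_{i-1})+\delta_is_i,\qquad\delta_i>0.$$
A *phase* is a function $\varphi=\sum_lb_l\arctan f_l$ with boundedly many terms, where the $b_l$ are real and the $f_l$ have bounded complexity.

Suppose that $f\circ\psi$ extends from the real points to a holomorphic function $F$ on the polydisc. We call $f$ *$\eta$-flat* if $|F(s)-F(0)|\le\eta|F(0)|$ throughout. We call it *$\eta$-linear* if $|F(s)-F(0)-\lambda\cdot s|\le\eta\|\lambda\|_1$ throughout, for some $\lambda\in\mathbb R^\nu$.

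**Lemma 2.3 (Partition).** Fix $0<\eta<1/2$, and consider at most $Q\ge2$ phases and functions of bounded complexity on $\mathbb R^\nu$. The cube $[-1,1]^\nu$ can be partitioned into at most $C(QJ)^{2^\nu-1}$ cells of bounded complexity, each of one of two types:

1. The cell is *thin*: its volume is at most $2^{\nu-J}$.
2. The cell lies in $\psi([-1,1]^\nu)$ for a chart on which all the functions are $\eta$-flat and all the phases are $\eta$-linear. The restriction of $\psi$ to real points has bounded complexity.

The complexity bounds do not depend on $Q$ or $J$.

The proof is in Appendix A.

## 3. Transform Domain Thresholding for Filter Banks

### 3.1. From TDIHT to the New Iteration

TDIHT stores a sparse coefficient vector $w$. It applies $M^*$ to the residual $y-MDw$, passes to the transform domain, and thresholds. The matrix $M^*$ estimates the signal error only to a relative accuracy of about $\sqrt{k/m}$, and this must compensate for the factor $B/A$. We replace $M^*$ by an estimator $\mathrm{Est}$ for which high accuracy costs only logarithmic factors.

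> **Algorithm 1.** Set $w^0=0$. For $t=1,2,\dots$:
>
> 1. Estimate the error: $v^t=\mathrm{Est}(y-MDw^{t-1})$.
> 2. Form the signal estimate: $\hat x^t=(Dw^{t-1}+v^t)|_V$.
> 3. Threshold: $w^t=\big[w^{t-1}+(Hv^t)|_P\big]_k$.

### 3.2. Pursuit with a Changing Dictionary

We now describe the estimator for Theorem 1.2. Let $\beta$ be a sufficiently large constant and let $K=\lceil Ck^3J\rceil$. Let $E$ range over the traces on the frequency grid of sets of complexity at most $\beta$.

For $a\in P$, let $Y_{E,a}$ be the space of complex signals with Fourier transform
$$1_E(\xi)\,\hat G(\xi)\,e^{-ia\cdot\xi}R(\xi),\qquad R\text{ a polynomial of degree at most }K.$$

Let $X_-,X_+$ be disjoint traces on $P$ of sets of complexity at most $\beta$. Let $G_X$ consist of the columns of $G$ indexed by $X=X_-\cup X_+$, and define
$$\Gamma v=\Pi_EG\big((G_X^\dagger v)|_{X_-}\big). \tag{4}$$
Thus $\Gamma$ fits $v$ by sources in $X$, discards those in $X_+$, and keeps the frequencies in $E$. These operators, together with $0$ and $\Pi_E$, are the *cuts* of $E$.

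For a real signal $v$, consider the spaces
$$\operatorname{Re}Y_{E,a}+\mathbb R\cdot\operatorname{Re}(\Gamma-\Gamma')v, \tag{5}$$
where $\Gamma,\Gamma'$ are cuts of $E$. Choose an orthonormal basis of each by a rule that depends only on the space, and let $\mathcal A(v)$ be the union of these bases. By (S3), $\mathcal A(v)$ can be computed in $d^C$ operations. It does not change when $v$ is rescaled.

Let $S$ be the integer given by Lemma 4.2 below.

> **Algorithm 2 (the estimator $\mathrm{Est}(r)$).** Set $v=0$. Repeat the following step $400S^2J$ times, then return $v$.
>
> Replace $v$ by the minimizer of $\|r-Mv'\|$ among $v'=v$ and all
> $$v'=v\pm2^{-j}\|r\|\,\mathbf a,\qquad \mathbf a\in\mathcal A(v),\quad j\in\mathbb Z,\quad 0\le j\le J+\log_2(40S).$$

## 4. Filter Bank Guarantees

We first isolate what Algorithm 1 needs from its estimator.

**Theorem 4.1 (Stable recovery).** Let $\|\cdot\|_*\le2\|\cdot\|$ be a seminorm on $\mathbb R^m$. Suppose that for all $2k$-sparse $u\in\mathbb R^P$ and all $e$,
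$$\|\mathrm{Est}(MGu+e)-Gu\|\le\tfrac1{20}\|u\|+8\|e\|_*. \tag{6}$$
Suppose also that $M$ has norm at most $3\sqrt p$ on $D\mathbb R^P$ and on $(D-G)\mathbb R^P$. Then (1) holds with $\|e\|_*$ in place of $\|e\|$.

Both spaces have dimension at most $p$, so the second assumption fails with probability at most $2e^{-m/2}$ [22].

*Proof.* Put $w=[\Omega x]_k$, $u^t=w-w^t$ and $e_0=e+MD(\Omega x-w)$. Since $x=D\Omega x$,
$$y-MDw^{t-1}=MGu^{t-1}+e_0+M(D-G)u^{t-1}.$$
The last term has norm at most $3\varepsilon\|u^{t-1}\|$. Hence (6) gives
$$\|v^t-Gu^{t-1}\|\le\tfrac1{10}\|u^{t-1}\|+8\|e_0\|_*. \tag{7}$$
By Lemma 2.1, the vector thresholded in step 3 is within $\frac15\|u^{t-1}\|+8\|e_0\|_*$ of $w$. Thresholding at most doubles the distance to a $k$-sparse vector, so
$$\|u^t\|\le\tfrac25\|u^{t-1}\|+16\|e_0\|_*,\qquad\|u^0\|\le\|x\|. \tag{8}$$
Finally,
$$x-Dw^{t-1}-v^t=D(\Omega x-w)+(D-G)u^{t-1}+(Gu^{t-1}-v^t).$$
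By (7), this vector has norm at most $p^C\|\Omega x-w\|+\frac15\|u^{t-1}\|+8\|e_0\|_*$. Iterating (8) and using $\|MD\|\le p^C$ completes the proof. $\square$

### 4.1. Arbitrary Filter Banks

The main lemma says that the error of any estimate $v$ has a short representation in the dictionary computed from $v$.

**Lemma 4.2 (Splitting).** There is an integer $S\ge k$ with $S^2J^2\le C(kJ)^{2^{\nu+2}+7\nu}$ for which the following holds. For each $T\subset P$ with $|T|\le2k$ there is a linear map $u\mapsto z(u)$ on $\mathbb R^T$ such that $\|z(u)-Gu\|\le\varepsilon\|u\|$ and, for every real signal $v$,
$$z(u)-v=\sum_{\mathbf a\in\mathcal A(v)}\alpha_{\mathbf a}\mathbf a\quad\text{with}\quad\sum_{\mathbf a}|\alpha_{\mathbf a}|\le S\big(\|z(u)-v\|+\varepsilon\|u\|\big). \tag{9}$$

The proof is in Appendix B.

*Proof of Theorem 1.2.* After division by $\|r\|$, all possible iterates of Algorithm 2 lie in a finite set $\mathcal S$ that does not depend on $M$ or $r$. Each step offers at most $d^C$ choices, so $\log|\mathcal S|\le CS^2J^2$. Let $\mathcal W$ be the family of spaces
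$$G\mathbb R^T+z(\mathbb R^T)+\mathbb Rv+\mathbb R\mathbf a,\qquad|T|\le2k,\quad v\in\mathcal S,\quad\mathbf a\in\mathcal A(v).$$
They have dimension at most $4k+2$, and $\log|\mathcal W|\le CS^2J^2$. Gaussian singular value bounds [22] and a union bound show that, for $m\ge CS^2J^2$, with probability at least $1-e^{-cm}$,
$$\tfrac12\|f\|\le\|Mf\|\le2\|f\|\qquad\text{for all }f\in W\in\mathcal W. \tag{10}$$

Let $r=MGu+e$ and $z=z(u)$. For an iterate $v$, put $f=z-v$ and
$$\Delta=\|r-Mv\|^2-\|r-Mz\|^2,\qquad \gamma=\max_{\mathbf a\in\mathcal A(v)}|\langle r-Mv,M\mathbf a\rangle|.$$
Suppose that $\Delta>\varepsilon^2\|u\|^2+4^{-J}\|r\|^2$. By (9) and (10),
$$\Delta+\|Mf\|^2=2\langle r-Mv,Mf\rangle\le2\gamma S\big(2\|Mf\|+\sqrt\Delta\big)\le5\gamma S\sqrt{\Delta+\|Mf\|^2}.$$
Thus $\gamma\ge\sqrt\Delta/(5S)$. Also $\gamma\le2\|r\|$, because the residual never increases. Some allowed step size $\mu$ therefore lies in $(\gamma/8,\gamma/4]$. That step lowers $\Delta$ by at least
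$$2\mu\gamma-4\mu^2\ge\gamma^2/8\ge\Delta/(200S^2).$$
Initially $\Delta\le\|r\|^2$. Hence the output satisfies $\Delta\le\varepsilon^2\|u\|^2+4^{-J}\|r\|^2$.

Define
$$\|e\|_*=\max_{W\in\mathcal W}\|\mathrm{Proj}_{MW}\,e\|+2^{-J}\|e\|.$$
We have $\Delta=\|Mf\|^2+2\langle e+M(Gu-z),Mf\rangle$, and $f$ lies in a member of $\mathcal W$. Therefore
$$\|Mf\|\le2\max_W\|\mathrm{Proj}_{MW}\,e\|+5\varepsilon\|u\|+2^{-J}\|r\|.$$
For large $C_1$, $2^{-J}\|r\|\le\varepsilon\|u\|+2^{-J}\|e\|$. Using (10) again,
$$\|v-Gu\|\le13\varepsilon\|u\|+4\|e\|_*.$$
This proves (6), and Theorem 4.1 gives (1) with $a=2^{\nu+2}+7\nu$.

For Gaussian noise, a union bound over $\mathcal W$ gives
$$\mathbb E\|e\|_*^2\le C\sigma^2\big(k+\log|\mathcal W|+4^{-J}m\big)\le Cm_0\sigma^2,$$
which proves (2). $\square$

The theorem extends to invertible periodic operators whose inverse decays within one period. In this case every $k$-sparse vector occurs as $\Omega x$, as for point sources in a weakly damped medium. Equivalently, the problem is sparse regression in which the covariates form a stationary Gauss–Markov field.

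**Corollary 4.3.** Theorem 1.2 also holds when $\Omega$ is cyclic convolution on $\mathbb Z_N^\nu$ with a filter $h$ of radius $q$ such that $\|h\|_1=1$ and $\mu:=\min_{\xi\in\mathbb R^\nu}|\hat h(\xi)|\ge Ck\log(d)/N$.

*Proof.* The function $1/\hat h$ is holomorphic and bounded by $2/\mu$ on a strip of width $c\mu$. Its kernel is therefore at most $(2/\mu)e^{-c\mu|b|}$ at $b\in\mathbb Z^\nu$. Also $|\hat G-1/\hat h|\le\theta^2\mu^{-3}$.

Let $U$ restrict a signal on $\mathbb Z_L^\nu$ to $V$ and then shift it cyclically in $\mathbb Z_N^\nu$. For a support of size at most $2k$, choose the shift so that $U^*u$ is supported at distance at least $N/(8k)$ from the complement of $V$. With large constants, the two bounds above give $\|GU^*u-U^*\Omega^{-1}u\|\le\varepsilon\|u\|$.

Apply $U$ to (9), written for $U^*u$ and $U^*v$. This proves Lemma 4.2 with $\Omega^{-1}$ in place of $G$ and $5\varepsilon$ in place of $\varepsilon$. The dictionary consists of the normalized non-zero vectors of $U\mathcal A(U^*v)$, over all $d$ shifts. The preceding proofs now apply with $G=D=\Omega^{-1}$. $\square$

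### 4.2. Products of Elliptic Filters

*Proof of Theorem 1.4.* We construct a different estimator that satisfies (6).

**One factor.** Consider a factor $g$ on its own lattice $\mathbb Z^{\nu'}$. Take a dyadic partition $\sum_\chi\chi^2=1$ around the zeros of $\hat g$, with $O(J)$ cutoffs of Gevrey order two. Each cutoff has a scale $\rho\in[1,L]$, is supported within $C/\rho$ of one point, and satisfies $|\partial^\alpha\chi|\le(C\rho)^{|\alpha|}\alpha!^2$. The innermost cutoffs have $\rho=L$. All others are supported at distance at least $c/\rho$ from the zeros.

For these other cutoffs, ellipticity implies that $\hat g$ changes by a relative amount of at most $1/10$ on complex balls of radius $c/\rho$ centered in the support. Hence $\overline{\hat g}/(|\hat g|^2+\theta^2)$ extends holomorphically to these balls and is bounded by $C/\theta$. Cauchy's estimates and integration by parts bound the kernel of its product with $\chi$ by
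$$(C/\theta)\exp\big(-c\sqrt{|b|/\rho}\big),\qquad b\in\mathbb Z^{\nu'}.$$
For any fixed $C'$, its $\ell_1$ mass outside a cube of radius $CJ^2\rho$ is thus at most $L^{-C'}$, provided $C$ is large. For the innermost cutoffs, this cube covers a whole period. All the periodic kernels have $\ell_1$ norm at most $L^{O(1)}$.

**Products.** Choose one cutoff for each factor. Their products are $O(J^n)$ multipliers $\chi_I$ with $\sum_I\chi_I^2=1$. Let $\Psi_I$ be the corresponding convolutions, and let $\omega_I^2$ be the grid average of $\chi_I^2$. Discard the indices with $\omega_I=0$.

List the generators $b_l\in\mathbb Z^\nu$ of the factors' lattices together with their scales $\rho_l$, and add the standard basis vectors with scale $1$. The kernel of $\Psi_IG$ is the convolution of the kernels above. Up to $\ell_1$ mass $1/L$, it is supported in
$$Z_I=\Big\{\sum_lt_lb_l:\ t_l\in\mathbb Z,\ |t_l|\le CJ^2\rho_l\Big\}.$$

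Choose $\nu$ of the vectors $\rho_lb_l$ with the largest absolute determinant, and let $\rho_I$ be the product of their scales. By Cramer's rule, every $\rho_lb_l$ has coordinates at most $1$ in this basis. Therefore $|Z_I|\le CJ^{2\nu}\rho_I$. On the support of $\chi_I$, each chosen $b_l\cdot\xi$ lies in an arc of length $C/\rho_l$. The map from $\xi$ to these $\nu$ angles is boundedly many-to-one, so $\omega_I^2\le C/\rho_I$.

For a $2k$-sparse $u$, the sets $T_I=\operatorname{supp}u+Z_I$ thus satisfy
$$\sum_I\omega_I^2|T_I|\le s:=CkJ^{n+2\nu}.$$

**The estimator.** Let $\mathcal N(v)=\sum_I\omega_I\|\Psi_Iv\|_1$, and write $\mathcal N=\mathcal N_{\rm in}+\mathcal N_{\rm out}$ according to the sets $T_I$. Cauchy–Schwarz gives $\mathcal N_{\rm in}(f)\le\sqrt s\|f\|$, and the kernel bounds give $\mathcal N_{\rm out}(Gu)\le\varepsilon\|u\|$. With $\gamma=1/(8\sqrt s)$, set
$$\mathrm{Est}(r)\in\operatorname*{argmin}_v\ \|r-Mv\|+\gamma\,\mathcal N(v).$$

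For a standard Gaussian vector $\mathbf g$,
$$\langle\mathbf g,f\rangle\le\mathcal N(f)\max_I\|\Psi_I\mathbf g\|_\infty/\omega_I.$$
Each entry of $\Psi_I\mathbf g$ has variance $\omega_I^2$, so the unit ball of $\mathcal N$ has Gaussian width at most $C\sqrt J$.

Gordon's theorem [22] states that $\|Mf\|\ge1/2$ on a set of unit vectors, with probability at least $1-e^{-cm}$, if $m$ exceeds a constant times the squared width of the set. Apply it to the unit vectors with $2\gamma\mathcal N(f)\le1$. For $m\ge CsJ$ we obtain
$$\|f\|\le2\|Mf\|+2\gamma\,\mathcal N(f)\qquad\text{for all }f.$$
For $f=\mathrm{Est}(MGu+e)-Gu$, optimality and the triangle inequality give
$$\|Mf\|+\gamma\,\mathcal N(f)\le2\|e\|+2\gamma\sqrt s\|f\|+2\gamma\varepsilon\|u\|.$$
Together these yield $\|f\|\le8\|e\|+\varepsilon\|u\|$. Theorem 4.1 completes the proof. $\square$

### 4.3. Optimality and Limits

For a fixed bank, the model contains all signals supported on a given set of $\lfloor ck\rfloor$ pixels. Hence order $k$ measurements are necessary, and Theorem 1.4 is optimal up to logarithms.

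We do not prove a nearly linear bound for every filter bank. The exponent in Theorem 1.2 is large, so that theorem is informative only when $k$ is at most a small power of $d$. Algorithm 2 runs in polynomial time but is not practical. Conditioning also remains in the model mismatch term of (1), through the factor $d^C$.

Other boundary rules reduce to zero padding by adding $O(N^{\nu-1})$ to $k$. In Theorem 1.4 this is harmless for images whose edges cross the domain. It makes Theorem 1.2 uninformative, so undamped fields that reach the boundary are outside its scope.

## 5. Conclusion

For filter banks, efficient cosparse recovery does not require a well-conditioned operator or a projection onto the model. A number of measurements polynomial in $k$ and $\log d$ suffices for all of them, and a nearly linear number suffices for products of elliptic filters. The main remaining question is whether the dependence on $k$ can also be made linear for filters that vanish on curved sets.

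## Appendix A. Proof of Lemma 2.3

We use induction on $\nu$, the case $\nu=0$ being trivial. Write $\tau=(\tau',\tau_\nu)$. The constants $\eta_2\ll\eta_1\ll\eta$ are chosen below.

**Reduction to polynomials.** For each phase, add to the family its functions $f_l$ and
$$\partial_\nu\varphi=\sum_lb_l\frac{\partial_\nu f_l}{1+f_l^2},$$
where a derivative is set to zero if it does not exist. By (S1), these have bounded complexity.

For each function $f$, take $R(\tau,Y)$ from (S2). List its non-zero coefficients in $Y$, its discriminant, and the polynomial off whose zeros $f$ is continuous. Suppose that these polynomials are $\eta_1$-flat on a chart. The real image of a chart is open, so none of them vanishes identically there. By flatness, none vanishes anywhere on the polydisc.

The roots of $R(\psi(s),\cdot)$ are then distinct holomorphic functions. By continuity, $f\circ\psi$ equals one of them, say $F$. If $Y_1,\dots,Y_r$ are the roots at $s=0$, flatness of the coefficients gives
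$$\prod_l|F(s)-Y_l|\le\eta_1\prod_l\big(|F(s)|+|Y_l|\big).$$
So $F(s)$ lies in one of the discs $|Y-Y_l|\le3\eta_1^{1/r}|Y_l|$. The image of $F$ is connected and $r$ is bounded. For small $\eta_1$, it follows that $f$ is $\eta/4$-flat.

**The base.** Factor each of the $O(Q)$ listed polynomials as
$$\kappa(\tau')\prod_l\big(\tau_\nu-r_l(\tau')\big).$$
Order the roots lexicographically, and set them to zero where $\kappa=0$. Call the functions $\operatorname{Re}r_l$, together with the constant $0$, the *centers*. Let $\gamma_j=(1+\eta_2)^{-j}$ for $0\le j\le j_*$, where $j_*=O(J)$ and $\gamma_{j_*}\le2^{-J}$.

Apply the induction hypothesis, with parameter $\eta_2$, to the following $O(Q^2J)$ objects:

- the leading coefficients $\kappa$ and the imaginary parts $\operatorname{Im}r_l$;
- all differences of two centers;
- the phases $\varphi(\tau',\alpha(\tau')\pm\gamma_j)$, for every given phase $\varphi$, center $\alpha$ and index $j$.

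**The fibers.** A thin base cell $E'$ gives the thin cell $E'\times[-1,1]$. On any other base cell, with chart $\psi'$, two centers either coincide or keep a fixed strict order. Assign each $\tau\in E'\times[-1,1]$ to the center $\alpha$ nearest to $\tau_\nu$, breaking ties downward. This condition involves only $\alpha$ and its two neighbors in the order, so it has bounded complexity.

Since $0$ is a center, $|\tau_\nu-\alpha|\le1$. The part with $|\tau_\nu-\alpha|\le\gamma_{j_*}$ is thin. Divide the rest by the conditions $\gamma_{j+1}<\pm(\tau_\nu-\alpha)\le\gamma_j$. For each non-empty piece use the chart
$$\psi(s)=\big(\psi'(s'),\ \alpha(\psi'(s'))\pm\gamma_j+\eta_2\gamma_js_\nu\big).$$
The total number of cells is at most
$$C(Q^2J^2)^{2^{\nu-1}-1}\cdot QJ=C(QJ)^{2^\nu-1}.$$

**Flatness.** On this chart, a linear factor equals
$$\tau_\nu-r_l=(\alpha-\operatorname{Re}r_l)-i\operatorname{Im}r_l\pm\gamma_j+\eta_2\gamma_js_\nu,$$
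where the base functions are continued holomorphically. At a point of the cell, $\alpha$ is the nearest center. Hence, at that point,
$$|\tau_\nu-r_l|\ge\tfrac12\max\big\{\gamma_j,\ |\operatorname{Im}r_l|,\ |\alpha-\operatorname{Re}r_l|\big\}.$$
Each factor therefore varies by a relative amount $O(\eta_2)$ on the polydisc. For small $\eta_2$, all listed polynomials are $\eta_1$-flat.

**Linearity.** The functions $f_l$ are now analytic on the real image of $\psi$, and
$$\varphi(\psi(s))=\varphi(\psi(s',0))+\eta_2\gamma_j\int_0^{s_\nu}(\partial_\nu\varphi)(\psi(s',t))\,dt.$$
The first term is $\eta$-linear by induction. The integrand is $\eta/4$-flat. So the second term is holomorphic and equals $\lambda_\nu s_\nu$ up to an error $\eta|\lambda_\nu|$, where $\lambda_\nu=\eta_2\gamma_j\,\partial_\nu\varphi(\psi(0))$. Thus $\varphi$ is $\eta$-linear. $\square$

## Appendix B. Proof of Lemma 4.2

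Here $n=1$. We may assume that $T$ is non-empty and $k\le p$.

**Step 1: cells.** Divide the frequency torus into $2^\nu$ boxes with coordinates
$$\xi_i=\pi\epsilon_i+2\arctan\tau_i,\qquad\epsilon\in\{0,1\}^\nu,\quad\tau\in[-1,1)^\nu.$$
This map remains injective into the torus on all of $\mathbb R^\nu$. The measure $d\mu=(2\pi)^{-\nu}|\hat G|^2d\xi$ has a rational density of bounded degree in $\tau$. Each function $b\cdot\xi$ is a phase plus a constant.

Apply Lemma 2.3, with $\eta=1/(4\nu)$, to this density, to the phases with $b\in T-T$, and to the $\nu$ coordinate phases. On each chart, the function $\varphi_b=b\cdot\xi$ is then holomorphic in $s$ for every $b\in\mathbb R^\nu$.

Put $\varrho=c_1k^{-2}$ for a small constant $c_1$. Partition $[-1,1]^\nu$, in the chart variable $s$, into cubes of diameter at most $\varrho/\sqrt J$, and subdivide each cell that is not thin accordingly. All cells still have bounded complexity. Their number is at most $C(k^2J)^{2^\nu-1+\nu}$.

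**Step 2: ordering the sources.** Fix one of the subdivided cells $E$, and a point $s_0$ of its cube. For $b\in T-T$, Cauchy's estimates and $\eta$-linearity give
$$\|\nabla\varphi_b(s)-\nabla\varphi_b(s_0)\|\le C\|s-s_0\|\,\|\nabla\varphi_b(s_0)\|\qquad(\|s-s_0\|\le1). \tag{11}$$
There are at most $4k^2$ such differences. With positive probability, a random unit vector $\mathbf o$ therefore satisfies
$$|\mathbf o\cdot\nabla\varphi_b(s_0)|\ge ck^{-2}\|\nabla\varphi_b(s_0)\|\qquad\text{for all }b\in T-T. \tag{12}$$
Fix such a vector. Change variables to $s=s_0+\varrho Ot$, where $O$ is orthogonal with first column $\mathbf o$. For $b\in\mathbb R^\nu$ define
$$\ell(b)=\partial_{t_1}\varphi_b\big|_{t=0},\qquad \mathbf n(b)=\sup_{t\in\mathbb C^\nu,\ \|t\|\le2\sqrt\nu}|\partial_{t_1}\varphi_b-\ell(b)|.$$
The function $\ell$ is real and linear, and $\mathbf n$ is a seminorm. For small $c_1$, (11) and (12) imply that for all $b\in T-T$,
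$$\mathbf n(b)\le\frac{|\ell(b)|}{2\sqrt\nu},\qquad \sup_{\xi,\xi'\in E}|b\cdot(\xi-\xi')|\le Ck^2|\ell(b)|. \tag{13}$$

By John's theorem, there is a positive semidefinite quadratic form $\mathbf q$ with $\mathbf n\le\sqrt{\mathbf q}\le\sqrt\nu\,\mathbf n$. The set
$$\mathcal K=\{b:\sqrt{\mathbf q(b)}\le\ell(b)/2\}$$
is a convex cone of bounded complexity. List $T$ as $a_1,a_2,\dots$ in increasing order of $\ell$. By (13), $a_j-a_i\in\mathcal K$ whenever $j\ge i$.

Break this list into *clusters* wherever $\ell(a_{j+1}-a_j)\ge4J$. At such a break, set
$$X_-=(a_j-\mathcal K)\cap P,\qquad X_+=(a_{j+1}+\mathcal K)\cap P.$$
These sets are disjoint. They contain the sources before and after the break, respectively. Every $b\in X_+-X_-$ lies in $\mathcal K$ and has $\ell(b)\ge4J$. Hence
$$\operatorname{Re}\partial_{t_1}\varphi_b\ge2J\qquad\text{for }\|t\|\le2\sqrt\nu. \tag{14}$$

**Step 3: the cuts at the breaks are bounded.** We claim that for $b\in X_+-X_-$,
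$$\Big|\int_{[-1,1]^\nu}e^{-J\|t\|^2}e^{i\varphi_b}\,dt\Big|\le Ce^{-3J/4}. \tag{15}$$
Fix $t_2,\dots,t_\nu$, and deform the segment in $t_1$ to the other three sides of the rectangle of height $1/2$ above it. By (14), $\operatorname{Im}\varphi_b\ge2J\operatorname{Im}t_1$. On the top side, the integrand is at most $e^{J/4-J}$. On the vertical sides, the Gaussian factor is at most $e^{-3J/4}$. This proves (15).

Let $u'=u_-+u_+$ with $u_\pm$ supported in $X_\pm$. Charts have constant Jacobian, and the density of $\mu$ is flat. On the real cube $[-1,1]^\nu$ in $t$, the measure $\mu$ is therefore comparable to $\mu_0\,dt$ for a constant $\mu_0\le C\theta^{-2}$. The Gaussian factor is at least $1/e$ on $E$. Using
$$|\hat u_-|^2\le|\hat u'|^2-2\operatorname{Re}(\hat u_+\overline{\hat u_-})$$
and (15), we obtain
$$\int_E|\hat u_-|^2d\mu\le C\mu_0\int_{[-1,1]^\nu} e^{-J\|t\|^2}|\hat u_-|^2dt\le C\int|\hat u'|^2d\mu+C\theta^{-2}e^{-3J/4}p\|u'\|^2.$$
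By (S4), replacing the integrals against $\mu$ by grid averages costs at most $Cp^2\theta^{-3}L^{-1}\|u'\|^2$. For large $C_1$, both errors are at most $\|u'\|^2$. By Lemma 2.1, $\|u'\|^2\le4\|Gu'\|^2$. Thus
$$\|\Pi_EGu_-\|\le C\|Gu'\|.$$
For $u'=G_X^\dagger v$, the vector $Gu'$ is an orthogonal projection of $v$. Hence the cut (4) has norm at most $C$. Since $G_X$ is injective and $T\subset X$, it also satisfies the exact identity
$$\Gamma Gu=\Pi_EG(u|_{X_-})\qquad(u\in\mathbb R^T). \tag{16}$$

**Step 4: assembling the pieces.** For each subdivided cell, list the operator $0$, the cuts at its successive breaks, and $\Pi_E$. Take consecutive differences. For each thin cell, take $\Pi_E$ alone. This produces operators $\Theta_1,\dots,\Theta_{n_*}$ with
$$\sum_i\Theta_i=I,\qquad\|\Theta_i\|\le C,\qquad n_*\le Ck(k^2J)^{2^\nu-1+\nu}.$$

For a subdivided cell, (16) shows that $\Theta_iGu$ is $\Pi_EG$ applied to one cluster of $u$. Let $a_0$ belong to that cluster, and fix $\xi_0\in E$. Every $a$ in the cluster has $|\ell(a-a_0)|\le8kJ$. By (13),
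$$|(a-a_0)\cdot(\xi-\xi_0)|\le Ck^3J\qquad(\xi\in E).$$
With a large constant in the definition of $K$, the degree-$K$ Taylor polynomial of $e^{-i(a-a_0)\cdot\xi}$ at $\xi_0$ has error at most $2^{-J}$ on $E$. This gives $y_i\in Y_{E,a_0}$, linear in $u$, with
$$\|y_i-\Theta_iGu\|\le2^{-J}\theta^{-1}\sqrt p\,\|u\|.$$
For a thin cell take $y_i=0$. By (S4), the corresponding error is at most $C2^{-J/2}\theta^{-1}\sqrt p\,\|u\|$.

The number $n_*$ is polynomial in $p$ and $J$. For large $C_1$, the sum of all these errors is therefore at most $\varepsilon\|u\|$. Set $z(u)=\operatorname{Re}\sum_iy_i$. Then $\|z(u)-Gu\|\le\varepsilon\|u\|$, and for every real $v$,
$$z(u)-v=\sum_i\operatorname{Re}(y_i-\Theta_iv).$$
Each summand lies in one of the spaces (5), and its norm is at most
$$\|y_i-\Theta_iGu\|+C\|Gu-v\|\le C\big(\|z(u)-v\|+\varepsilon\|u\|\big).$$
These spaces have dimension at most $2(K+1)^\nu+1$. Expanding each summand in the chosen orthonormal basis proves (9) with
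$$S=\big\lceil Ck(k^2J)^{2^\nu-1+\nu}K^{\nu/2}\big\rceil,$$
which satisfies the stated bound. $\square$
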